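# A SHORT DERIVATION OF THE RATE OF CONVERGENCE OF THE SUCCESSIVE LEAST-SQUARES TECHNIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Okamoto and Ong gave the rates of convergence of Morrison's least-squares method and of an accelerated version of it. We derive both rates from one completion of squares. We assume that the iterates converge to a solution whose least-norm multiplier is nonzero and satisfies the second-order sufficient condition. No rank condition is needed. The original statements require two corrections, and examples show that both are necessary.

## 1. Introduction

For the nonlinear programming problem

(B) minimize $f(x)$ subject to $g(x)=0$, where $x\in E^n$ and $g=(g_1,\dots,g_m)^T$,

Morrison [7] proposed to minimize $[f(x)-X_k]^2+\|g(x)\|^2$ repeatedly, raising a lower bound $X_k$ of the optimal value after each minimization. Kowalik, Osborne and Ryan [5] gave a faster rule for $X_k$. Okamoto and Ong [8] accelerated the method by giving $\|g(x)\|^2$ a weight $t_k$ with $t_{k+1}=ct_k$, $c>1$.

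The main result of [8], its Theorems 5.1 and 5.2, concerns the ratio

$$R_k=\|x^{k+1}-x^*\|\,/\,\|x^k-x^*\|,$$

where the minimizers $x^k$ tend to a solution $x^*$ with multiplier $\lambda^*$. Put

$$b=\nabla f(x^*),\qquad P=[\nabla g_1(x^*)\cdots\nabla g_m(x^*)],\qquad H=\sum_i\lambda_i^*\nabla^2g_i(x^*).$$

Assuming that $H$ or $PP^T$ is positive definite, they state that $R_k\approx K/2$ for the ordinary method and $R_k\approx M/(2ct_k)$ for the accelerated one, where

$$K=\lim_{\tau\to\infty}\tau\, b^T[\tau(PP^T+bb^T)+H]^{-1}b,\qquad M=\lim_{\tau\to\infty}\tau\, b^T[\tau PP^T+H]^{-1}b. \tag{1}$$

Their derivation combines a lemma on limits of partitioned inverses with approximations whose errors are not estimated.

Two corrections are needed. First, $K/2$ is only the linear term of the true limit $1-\sqrt{1-K}$, an expression which their calculation reaches before linearizing it. Secondly, they omit $\nabla^2f(x^*)$, and positive definiteness of $H$ alone does not imply either rate. We use instead the usual second-order sufficient condition. It holds automatically if $PP^T$ is positive definite, and also if $H$ is positive definite and $f$ is convex.

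The standard rigorous approach to such rates is the trajectory analysis of Fiacco and McCormick [3]. One writes the stationarity equations, proves convergence of the multiplier estimates, shows that the bordered Hessian is nonsingular, and applies the implicit function theorem. This requires $P$ to have rank $m$. The closest later work known to us is Lootsma's study of rates of exterior methods [6] and Evtushenko's treatment of Morrison's method [2]. We cite these two from memory and claim no priority for the values of the rates.

Our proof needs none of those four steps. It completes a square and compares $x^k$ with one trial point. The ingredients are classical: the square is the shifted penalty of Hestenes [4] and Powell [9], the picture in the $(f,g)$-plane appears in [8], and rescaling to a quadratic program is familiar from perturbation analysis [1]. Our contribution is to combine them so that a single inequality gives both rates, with error terms.

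Section 2 describes the method and section 3 proves the main theorem. Section 4 shows what remains true without the second-order condition, and section 5 contains the examples.

## 2. The Ordinary and Accelerated Morrison Sequences

Let $f$ and $g$ be continuous, and let (B) have a solution, with optimal value $v^*$. Fixed positive weights on the constraints can be absorbed into $g$. Choose $X_0<v^*$, $t_0>0$ and $c\ge1$, and put $t_k=t_0c^k$ and

$$S_k(x)=[f(x)-X_k]^2+t_k\|g(x)\|^2. \tag{1}$$

As in [8], we suppose that $S_k$ has a minimizer $x^k$, and we set

$$X_{k+1}=X_k+S_k(x^k)^{1/2},\qquad e_k=v^*-X_k. \tag{2}$$

The *ordinary* method has $t_0=c=1$, and the *accelerated* method has $c>1$. The following theorem is essentially Morrison's.

**THEOREM 2.1 (Convergence Theorem)** We have $0\le e_{k+1}\le e_k$. Every cluster point of $\{x^k\}$ solves (B), and if there is a cluster point, then $e_k\to0$.

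*Proof.* Comparison with a solution of (B) gives $S_k(x^k)\le e_k^2$. Hence $0\le e_{k+1}\le e_k$ by induction, and $X_k$ increases to some $X\le v^*$. By (2), $S_k(x^k)\to0$, so $f(x^k)\to X$ and $g(x^k)\to0$. A cluster point is therefore feasible and has the value $X\le v^*$. Thus it is a solution, and $X=v^*$. Q.E.D.

In particular, $\{x^k\}$ converges if it is bounded and the solution is unique. In general convergence must be assumed, as it is in the definition of the rate in [8]. For $f=-x^2$ and $g=x^2-1$, for instance, the sign of each $x^k$ is arbitrary.

## 3. The Rate of Convergence

**ASSUMPTION 3.1**

(a) $x^k\to x^*$, and $f$ and $g$ are twice continuously differentiable near $x^*$.

(b) The equation $b+P\lambda=0$ is solvable, and its solution $\lambda^*$ of least norm is not zero.

(c) The matrix $B=\nabla^2f(x^*)+H$ satisfies $w^TBw>0$ whenever $P^Tw=0$ and $w\neq0$.

From now on we put

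$$M=\|\lambda^*\|^2,\qquad K=\frac{M}{1+M},\qquad s_k=\frac{e_k}{t_k+M}.$$

Remark 3.1 shows that $K$ and $M$ are the constants in (1.1).

Having least norm, $\lambda^*$ is orthogonal to the kernel of $P$, so the equation $P^Ty=\lambda^*$ is solvable. By (c), the form $y^TBy$ has a unique minimizer $d$ among its solutions. Thus

$$P^Td=\lambda^*,\qquad d\ne0,\qquad d^TBw=0\ \text{ whenever }P^Tw=0. \tag{1}$$

The next lemma expands a weighted squared distance from $(-e,0)$ about the nearest point $(-sM,s\lambda^*)$ of the hyperplane $\varphi+\lambda^{*T}q=0$.

**LEMMA 3.1** If $e=(t+M)s$, then for all $\varphi\in E^1$ and $q\in E^m$,

$$(\varphi+e)^2+t\|q\|^2=tse+2ts(\varphi+\lambda^{*T}q)+t\|q-s\lambda^*\|^2+(\varphi+sM)^2.$$

*Proof.* Add the identities

$$(\varphi+e)^2=(\varphi+sM)^2+2ts\varphi+2ts^2M+t^2s^2,$$

$$t\|q\|^2=t\|q-s\lambda^*\|^2+2ts\lambda^{*T}q-ts^2M.$$

Q.E.D.

**THEOREM 3.1 (Asymptotic Convergence Theorem)** Under Assumption 3.1, every $e_k$ is positive, and

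(i) $(x^k-x^*)/s_k\to d$;

(ii) $e_{k+1}/e_k=1-(1+M/t_k)^{-1/2}+O(e_k/t_k^2)$;

(iii) $R_k\to1-\sqrt{1-K}$ for the ordinary method, and $R_k=(1+o(1))\,M/(2ct_k)$ for the accelerated method.

*Proof.* Translate so that $x^*=0$ and $v^*=0$. By (1), $b^Td=-M$, so $b\neq0$. If $e_k>0$, then $\nabla S_k(0)=2e_kb\ne0$, so $S_k(x^k)<S_k(0)=e_k^2$ and $e_{k+1}>0$. Hence every $s_k$ is positive, and $s_k\to0$ by Theorem 2.1.

Put $L=f+\lambda^{*T}g$, and write $s,t,e$ for $s_k,t_k,e_k$. By Lemma 3.1,

$$\Phi_k(y):=\frac{S_k(sy)-tse}{ts^3}=\frac{2L(sy)}{s^2}+\frac{\|g(sy)-s\lambda^*\|^2}{s^3}+\frac{[f(sy)+sM]^2}{ts^3}. \tag{2}$$

The point $y^k=x^k/s$ minimizes $\Phi_k$. Taylor's formula gives

$$2L(x)=x^TBx+o(\|x\|^2),\qquad g(x)=P^Tx+O(\|x\|^2),\qquad f(x)=b^Tx+O(\|x\|^2).$$

At $y=d$ the last two numerators in (2) are therefore $O(s^4)$, and

$$\Phi_k(y^k)\le\Phi_k(d)=d^TBd+o(1). \tag{3}$$

(i) Suppose that $y^k$ does not tend to $d$. Then along a subsequence $r_k=\|y^k-d\|\ge\varepsilon>0$, and $(y^k-d)/r_k$ tends to a unit vector $w$. Since $\|y^k\|=O(r_k)$ and $x^k\to0$, Taylor's formula gives

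$$2L(x^k)/s^2=y^{kT}By^k+o(r_k^2),\qquad g(x^k)/s-\lambda^*=r_k\,[P^Tw+o(1)].$$

Insert these in (3), discard the nonnegative last term of (2), and divide by $r_k^2$. We obtain

$$w^TBw+\frac{2}{r_k}\,d^TBw+\frac1s\,\|P^Tw+o(1)\|^2\le o(1).$$

The first two terms are bounded and $s\to0$, so $P^Tw=0$. The second term then vanishes by (1), and we are left with $w^TBw\le0$. This contradicts (c).

(ii) By (2) and (i), $\Phi_k(y^k)\ge2L(x^k)/s^2\to d^TBd$. Together with (3), this shows that $\Phi_k(y^k)$ is bounded. Hence

$$S_k(x^k)=tse+O(ts^3)=\frac{e^2}{1+M/t}\,\bigl[1+O(e/t^2)\bigr].$$

Substitute this in $e_{k+1}=e_k-S_k(x^k)^{1/2}$.

(iii) By (i), and since $d\ne0$,

$$R_k=(1+o(1))\,\frac{s_{k+1}}{s_k}=(1+o(1))\,\frac{t_k+M}{ct_k+M}\cdot\frac{e_{k+1}}{e_k}.$$

If $t_k=c=1$, then (ii) gives the limit $1-(1+M)^{-1/2}=1-\sqrt{1-K}$. If $c>1$, the first fraction tends to $1/c$, and (ii) gives $e_{k+1}/e_k=M/(2t_k)+O(t_k^{-2})$. Q.E.D.

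The two remarks below only compare the theorem with the statements in [8].

**REMARK 3.1 (The Constants)** Let $H$ or $PP^T$ be positive definite. For large $\tau$ the matrix $A=PP^T+H/\tau$ is then positive definite, with $\|A^{-1}\|=O(\tau)$. Since $b=-PP^Td=Hd/\tau-Ad$,

$$b^TA^{-1}b=d^TAd-\frac{2\,d^THd}{\tau}+\frac{(Hd)^TA^{-1}Hd}{\tau^2}\ \to\ \|P^Td\|^2=M.$$

From $(A+bb^T)A^{-1}b=(1+b^TA^{-1}b)\,b$ it follows that $b^T(A+bb^T)^{-1}b\to M/(1+M)=K$. These are the two limits in (1.1). The approximation $K/2$ differs from $1-\sqrt{1-K}$ by at most $K^2/2$.

**REMARK 3.2 (The Zero Multiplier)** Nothing is lost by requiring $\lambda^*\ne0$. If $\lambda^*=0$, then $H=0$, so the hypothesis of [8] says that $PP^T$ is positive definite. Near $x^*$ we then have $\|g(x)\|\ge\gamma\|x-x^*\|$ with $\gamma>0$, and $f(x)-v^*=O(\|x-x^*\|^2)$. Hence, for large $k$ and all $x\neq x^*$ in a fixed neighbourhood of $x^*$,

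$$S_k(x)-S_k(x^*)\ge2e_k[f(x)-v^*]+t_k\|g(x)\|^2>0.$$

Thus $x^k=x^*$ for large $k$, and $R_k$ is undefined.

## 4. The Generalization

If condition (c) is dropped, the rates for $x^k$ can fail (Example 5.2). For independent constraint gradients, however, the same identity still gives the rate for $X_k$.

**THEOREM 4.1 (Asymptotic Convergence Theorem of the Parameter Sequence)** Suppose that $x^k\to x^*$, that $f$ and $g$ are continuously differentiable near $x^*$, that $P$ has rank $m$, and that the multiplier $\lambda^*$ is not zero. Then every $e_k$ is positive, and

$$e_{k+1}/e_k=1-(1+M/t_k)^{-1/2}+o(1/t_k).$$

*Proof.* Keep the notation of the preceding proof, but let $d$ be any solution of $P^Td=\lambda^*$. As before, $e_k>0$, $s\to0$, and (3.2) holds. First-order expansion gives $s\Phi_k(y^k)\le s\Phi_k(d)\to0$.

For a lower bound, complete $g_1,\dots,g_m$ to a $C^1$ coordinate system near $0$. Setting the first $m$ coordinates of $x^k$ to zero gives a feasible point $\bar x^k$ with $\|x^k-\bar x^k\|=O(\|g(x^k)\|)$. Now $L(\bar x^k)\ge0$ and $\nabla L(0)=0$. By the mean value theorem, $L(x^k)\ge-\eta_k\|g(x^k)\|$ for some $\eta_k\ge0$ tending to $0$. With $u=\|g(x^k)/s-\lambda^*\|$, formula (3.2) gives

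$$s\Phi_k(y^k)\ge u^2-2\eta_k(u+\|\lambda^*\|)\ge-\eta_k^2-2\eta_k\|\lambda^*\|\to0.$$

Hence $S_k(x^k)=tse+o(ts^2)=e^2(1+M/t)^{-1}[1+o(1/t)]$, and (2.2) gives the result. Q.E.D.

## 5. Examples

**EXAMPLE 5.1 (The Limit Is Not $K/2$)** Take $n=m=1$, $f=-x$ and $g=x$, with the ordinary method. Then $x^k=e_k/2$ and $S_k(x^k)=e_k^2/2$. Thus $R_k=1-2^{-1/2}$ for every $k$, while $K/2=1/4$.

The difference can also be seen in Table 4.1(c) of [8], for the Rosen–Suzuki problem. Its two active constraints, regarded as equalities, have the multipliers $1$ and $2$. So $1-\sqrt{1-K}\approx0.592$ and $K/2\approx0.417$. The tabulated error in $x_1$ falls from $0.011706$ to $0.000301$ in seven steps, a mean ratio of $0.593$.

**EXAMPLE 5.2 (Positive Definiteness of $H$ Is Not Enough)** In $E^2$ take

$$g=x_1^2+x_2+x_2^2+x_2^3,\qquad f=\tfrac14x_1^4-(1+x_1)\,g.$$

The pair $(x_1,q)$, with $q=g(x)$, is a smooth global coordinate system. The only solution is $x^*=0$, with $\lambda^*=1$ and $H=2I$. The gradient of $g$ never vanishes, and the minimum of $f$ on $\{g=q\}$ is $-q-\frac34|q|^{4/3}$, which is continuous in $q$.

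Bounds on $f$ and $q$ imply a bound on $x$. Hence the minimizers $x^k$ exist and are bounded, and $x^k\to0$ by Theorem 2.1. Thus the hypotheses of [8] and of Theorem 4.1 are satisfied.

Put $a=f(x^k)-X_k$. In the coordinates $(x_1,q)$, stationarity of $S_k$ at $x^k$ means

$$a(x_1^3-q)=0,\qquad t_kq=a(1+x_1).$$

If $a=0$, then $x^k$ is feasible and $f(x^k)=X_k<0$, which is impossible. So $q=x_1^3$ and $a=e_k-q(1+\frac34x_1)$, and the second equation gives $q=(1+o(1))s_k$. Since $x_2=O(x_1^2)$, we obtain $\|x^k\|=(1+o(1))s_k^{1/3}$.

By Theorem 4.1, therefore, $R_k\to(1-2^{-1/2})^{1/3}$ for the ordinary method, and $R_k=(1+o(1))(2ct_k)^{-1/3}$ for the accelerated one. The formulas of [8] would give $1/4$ and $1/(2ct_k)$.

## 6. Conclusions

Under Assumption 3.1, both rates of Okamoto and Ong follow, in exact form, from Lemma 3.1 and the single comparison (3.3). Their two matrix limits reduce to $M=\|\lambda^*\|^2$ and $K=M/(1+M)$. Their hypothesis on $H$ alone is insufficient for the rates of $x^k$. The rates of $X_k$ need no second-order condition when the iterates converge to a solution with independent constraint gradients and a nonzero multiplier.
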